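# The Exact Coherence Exponent of Noise-Induced Spatial Patterns with Given Diffusion Rates under the Linear Noise Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intrinsic noise can sustain a spatial pattern around a stable homogeneous equilibrium. We determine the order of the distance over which such a pattern can remain periodic, under the linear noise approximation on a one-dimensional lattice. Fix a spatial frequency in $(0,\pi)$ and positive diffusion rates, not all equal, for $n$ species. Let $r$ be $n$ minus the largest number of species that share a rate, and let $V$ be the sum of the single-voxel Fano factors. We first prove that the coherence length is $O((1+V)^{2r-1})$ for all kinetics that are stable at every lattice frequency. We then construct finely tuned, stable mass-action networks that attain this order for every such choice of rates. With distinct rates the optimal order is therefore $V^{2n-3}$, whereas the usual near-Turing mechanism gives $V$.

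## I. Introduction

Turing's theory [1] attributes biological patterns to a diffusion-driven instability. When copy numbers are small, intrinsic noise can also select a wavelength while the homogeneous equilibrium is still stable [2], [3]. The resulting pattern loses its phase over a finite distance, which we call the coherence length.

Hori and Hara [4] gave a control theoretic account of this phenomenon. Under the linear noise approximation (LNA), they reduced the spatial power spectrum to a family of $n\times n$ Lyapunov equations indexed by a feedback gain, and identified the total noise power with an $\mathcal H_2$ norm. They explained the spectral peak of the Gray–Scott model by one pole that approaches the imaginary axis as the gain varies. Near onset, such a pole produces the classical Lorentzian peak [5], whose coherence length is proportional to the noise power $V$.

Several later studies address the quality of these patterns. Biancalani, Jafarpour and Goldenfeld [6] showed that non-normal kinetics can greatly increase their amplitude. Rana and Barato [7] measured precision by the number of coherent spatial oscillations and studied its dependence on dissipation numerically. For deterministic systems, additional species tend to lower the diffusive threshold [8], and any non-scalar diffusion matrix admits Turing-unstable kinetics [9]. These works do not determine how much coherence can be obtained from a given noise power with given diffusion rates.

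Our aim is to settle this question in the model of [4], at a fixed frequency in $(0,\pi)$ and up to factors depending on that frequency and the diffusion rates. For positive rates, the answer is governed by
$$r:=n-(\text{largest number of species with a common diffusion rate}).\tag{1}$$
If $r\ge1$, the optimal coherence length of a stable network is of order $V^{2r-1}$ as $V\to\infty$. Equivalently, noise power of order $\Lambda^{1/(2r-1)}$ is necessary and sufficient for a large coherence length $\Lambda$. The single-pole mechanism thus has the optimal order when all species but one diffuse alike. For $r\ge2$ it can be improved by the factor $V^{2r-2}$, and by no more.

Section II introduces the model. The bound is proved in Section III, and networks attaining it are constructed in Section IV. Section V gives a three-species example, and Section VI concludes.

## II. Model description and coherence length

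Consider species $\mathcal M_1,\dots,\mathcal M_n$ in a row of $N$ voxels, around a positive homogeneous equilibrium. The LNA is specified by the matrices in Table I.

**Table I. Data of the model**

| Matrix | Meaning |
|---|---|
| $K$ | Jacobian of the reaction kinetics |
| $D$ | Diagonal matrix of positive diffusion rates |
| $W$ | Diagonal matrix of equilibrium concentrations |
| $B\succeq0$ | Intensity of the reaction noise ($S_0W_0S_0^T$ in [4]) |

By Theorem 1 of [4], the power spectral density at spatial frequency $\omega$ is the solution $\Xi(q)$ of
$$(K-qD)\Xi+\Xi(K-qD)^T+B+2qDW=0,\qquad q=4\sin^2(\omega/2).\tag{2}$$
We call the system *stable* if $K-qD$ is Hurwitz for all $q\in[0,4]$, and we work in the limit $N\to\infty$.

The *noise power* is
$$V:=\frac1\pi\int_0^\pi \mathrm{Tr}\,(W^{-1}\Xi)\,d\omega .$$
It is the sum over species of the variance-to-mean ratios of the copy numbers in one voxel. It is also the squared $\mathcal H_2$ norm per voxel of the system in [4], with outputs normalized by $W^{-1/2}$.

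Fix $\omega_0\in(0,\pi)$ and put $q_0:=4\sin^2(\omega_0/2)$. For a nonzero $c\in\mathbb R^n$, the corresponding combination of species has the spectrum $F_c:=c^T\Xi c$. Its correlation coefficient at a distance of $k$ voxels is
$$\varrho_c(k)=\int_0^\pi F_c\cos(\omega k)\,d\omega\Big/\int_0^\pi F_c\,d\omega .$$
We define its *coherence length* by
$$\Lambda_c:=\sum_{k\in\mathbb Z}\varrho_c(k)\cos(\omega_0k)=\frac{\pi F_c(q_0)}{\int_0^\pi F_c\,d\omega}.\tag{3}$$
For example, $\varrho_c(k)=e^{-|k|/L}\cos(\omega_0k)$ gives $\Lambda_c\sim L$ as $L\to\infty$.

Let $s_1(q),\dots,s_n(q)$ be the eigenvalues of $K-qD$. As a linear equation for a symmetric matrix, (2) has, up to sign, the determinant
$$\Delta(q):=\prod_{k\le l}\bigl(-s_k(q)-s_l(q)\bigr).$$
By Cramer's rule, $\Delta$ and $\Delta F_c$ are real polynomials of degree at most $n(n+1)/2$. For a stable system, $\Delta>0$ on $[0,4]$.

Unless otherwise stated, a *constant* is a positive number depending only on $D$ (including its size $n$) and $\omega_0$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ refer to such constants.

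## III. Analysis of the limit of coherence

### A. A bound for arbitrary kinetics

**Theorem 1.** *Let the system (2) be stable, and suppose $r\ge1$. There is a constant $C$, independent of $K$, $B$ and $W$, such that:*

*(a) $\Xi$ has no pole in the complex disc $|q-q_0|\le C^{-1}(1+V)^{-(2r-1)}$.*

*(b) $\Lambda_c\le C(1+V)^{2r-1}$ for every nonzero $c\in\mathbb R^n$.*

No bound on the rate constants or on the non-normality of $K$ is assumed. In particular, the amplification studied in [6] cannot increase the exponent.

The proof examines the characteristic polynomial near the imaginary axis at successively smaller scales. The guiding fact is that, at a boundary zero of a stable polynomial, the lowest homogeneous part has real coefficients up to a common factor in suitable coordinates (see, e.g., [10]). We use a quantitative form of this idea in which the error is controlled by $V$.

### B. Structure of the characteristic polynomial

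Put $A:=W^{-1/2}KW^{1/2}$ and $U:=1+V$, and define
$$p(s,q):=\det(sI-A+qD),\qquad m(q):=\int_0^\infty\|e^{(A-qD)t}\|_F^2\,dt .$$
Since $D$ and $W$ commute, the roots of $p(\cdot,q)$ are the $s_k(q)$. Let $\delta:=\min(q_0,4-q_0)/4$ and $\mathcal I:=[q_0-2\delta,q_0+2\delta]$.

Dropping $B$ from (2) gives $\mathrm{Tr}(W^{-1}\Xi)\gtrsim q\,m(q)$. As $dq\le2\,d\omega$, we obtain
$$\int_{\mathcal I}m(q)\,dq\lesssim U.\tag{4}$$

A *center* is a point $(\mathrm i\nu,q_*)$ with $\nu,q_*$ real and $|q_*-q_0|\le\delta$. A *rescaling* of $p$ at this center and at scale $t>0$ is a nonzero multiple $h(s,x)$ of $p(\mathrm i\nu+ts,\,q_*+tx)$. Subscripts $s$, $q$ and $x$ denote partial derivatives.

**Lemma 1.** *Let $h$ be a rescaling at scale $t$. If $s$ is purely imaginary and $q_*+tx\in\mathcal I$, then $\mathrm{Re}(h_s/h)>0$ and*
$$\frac{|h_s|^2+|h_x|^2}{|h|^2}\lesssim t\,m(q_*+tx)\,\mathrm{Re}\frac{h_s}{h}.\tag{5}$$

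**Proof.** Fix $q\in\mathcal I$. The functions $p_s/p$ and $p_q/p$ are the Laplace transforms of $\mathrm{Tr}\,e^{(A-qD)t}$ and $\mathrm{Tr}(e^{(A-qD)t}D)$. Their squared $\mathcal H_2$ norms are therefore $O(m(q))$.

Both belong to the space of strictly proper rational functions with denominator $p(\cdot,q)$. This space has the Takenaka–Malmquist orthonormal basis [11]
$$\phi_k(s)=\frac{\sqrt{-2\,\mathrm{Re}\,s_k}}{s-s_k}\prod_{l<k}\frac{s+\bar s_l}{s-s_l}\qquad(k=1,\dots,n).$$
On the imaginary axis, $\sum_k|\phi_k|^2=2\,\mathrm{Re}(p_s/p)>0$. Hence the Cauchy–Schwarz inequality gives
$$|p_s/p|^2+|p_q/p|^2\lesssim m(q)\,\mathrm{Re}(p_s/p).$$
Rescaling yields (5). □

At a given center, write $f(s,x):=p(\mathrm i\nu+s,q_*+x)$. Let $a_k$ be the largest modulus of a coefficient of total degree $k$ in $f$. We say that degree $k$ *leads at scale $t$* if $a_kt^k=\max_l a_lt^l$. The scales at which a given degree leads form an interval, possibly empty, and larger degrees lead at larger scales.

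**Lemma 2.** *There is a number $\varepsilon$ with $U^{-(2r-2)}\lesssim\varepsilon\le\delta$ such that, at every center, degree $0$ or $1$ leads at scale $\varepsilon$.*

**Proof.** *Step 1: degrees above $r$ do not lead at small scales.* Let $d$ be a most frequent diffusion rate, so that $\mathrm{rank}(D-dI)=r$. Then
$$f(-dx,x)=\det\bigl(\mathrm i\nu I-A+q_*D+x(D-dI)\bigr)$$
has degree at most $r$. Its coefficient of $x^k$ is $O(a_k)$. Thus $|f(-dx,x)|\lesssim\max_{k\le r}a_k$ for $|x|\le\delta$.

For $x\in[-\delta,-\delta/2]$, stability puts every root of $f(\cdot,x)$ at distance at least $d\delta/2$ from the positive number $-dx$. Factoring $f(\cdot,x)$, we find that $|f(s,x)|\lesssim|f(-dx,x)|$ for $|s|\le1$. The supremum over $\{|s|\le1\}\times[-\delta,-\delta/2]$ is a norm on polynomials of degree at most $n$. By equivalence of norms,
$$\max_k a_k\lesssim\max_{k\le r}a_k.\tag{6}$$
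Hence there is a constant $t_0\le\delta$ such that only degrees $k\le r$ lead at scales $t\le t_0$.

*Step 2: if degree $k\ge1$ leads throughout $[t_-,t_+]\subset(0,t_0]$, then $t_+/t_-\lesssim U^2$.* Put $t:=\sqrt{t_-t_+}$ and $\eta:=\sqrt{t_-/t_+}$. We may assume that $\eta$ is below a small constant.

Comparison at the two endpoints gives $a_lt^l\le\eta^{|l-k|}a_kt^k$ for all $l$. Therefore, coefficientwise,
$$h(s,x):=\frac{f(ts,tx)}{a_kt^k}=H(s,x)+O(\eta),$$
where $H$ is homogeneous of degree $k$ and its largest coefficient has modulus one. By Lagrange interpolation, $|H(\mathrm i\kappa,1)|\gtrsim1$ for some $\kappa\in\{0,1,\dots,n\}$.

Consider the points $(\mathrm i\kappa x,x)$ with $x$ real and $1\le|x|\le2$. Homogeneity and Euler's identity give
$$\frac{h_s}{h}=\frac{\alpha}{x}+O(\eta),\qquad\frac{\mathrm i\kappa h_s+h_x}{h}=\frac kx+O(\eta),$$
where $\alpha:=H_s(\mathrm i\kappa,1)/H(\mathrm i\kappa,1)$.

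The first expression has positive real part at both $x=1$ and $x=-1$. This forces $\mathrm{Re}\,\alpha=O(\eta)$, so $\mathrm{Re}(h_s/h)\lesssim\eta$ at all the points considered. The second expression bounds the left side of (5) from below by a constant. Thus $t\,m(q_*+tx)\gtrsim1/\eta$. Integrating over $1\le x\le2$ and using (4), we obtain $1/\eta\lesssim U$, as claimed.

*Step 3.* Let $C_1\ge1$ be a constant valid in Step 2, and set $\varepsilon:=\tfrac12t_0(C_1U^2)^{-(r-1)}$. If neither $0$ nor $1$ led at scale $\varepsilon$, the intervals of the degrees $2,\dots,r$ would cover $[\varepsilon,t_0]$. This would give $t_0/\varepsilon\le(C_1U^2)^{r-1}$, a contradiction. □

### C. Poles of the spatial power spectrum

**Proof of Theorem 1.** Let $\kappa_0\le1$ be a small constant, to be chosen last. The implied constants below do not depend on it. Suppose that
$$\Delta(z)=0,\qquad z=q_*+\mathrm iy,\qquad|z-q_0|\le\kappa_0\varepsilon/U.$$
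Since $\Delta$ is real and positive on $\mathcal I$, we may assume $y>0$.

*Step 1: two zeros of $p$ near a center.* By the definition of $\Delta$, there is $s_*=\gamma+\mathrm i\nu$ with $\gamma\ge0$ and $p(\pm s_*,z)=0$. By conjugation, $p(-\bar s_*,\bar z)=0$.

If $\gamma>0$, then for real $q\in\mathcal I$,
$$\frac1{\|D\|\,|q-z|}\le\|(s_*I-A+qD)^{-1}\|\le\sqrt{\frac{m(q)}{2\gamma}} .$$
The first inequality follows by testing on a null vector of $s_*I-A+zD$. The second is Cauchy–Schwarz in the Laplace integral. Integrating the resulting lower bound for $m$ over $|q-q_*|\le y$ gives $\gamma\lesssim Uy$. This also holds if $\gamma=0$.

Let $h=\sum h_{ab}s^ax^b$ be the rescaling at the center $(\mathrm i\nu,q_*)$ and scale $\varepsilon$, normalized by $\max|h_{ab}|=1$. With $u:=\gamma/\varepsilon$ and $v:=y/\varepsilon$, we have
$$h(u,\mathrm iv)=h(-u,-\mathrm iv)=0,\qquad u\lesssim\kappa_0,\qquad0<v\le\kappa_0/U.\tag{7}$$
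In particular, $h_{00}=O(\kappa_0)$. Lemma 2 now implies
$$\max(|h_{10}|,|h_{01}|)=1.\tag{8}$$

*Step 2: the number $\theta:=\max_a|h_{a0}|$ satisfies $\theta u\lesssim v$.* This is clear if $u\le4v$, so assume $u>4v$. Subtracting the two equations in (7) gives $h_{10}u+\mathrm ih_{01}v=O(u^3)$. Hence $|h_{10}|<1$, and so $|h_{01}|=1$.

Choose a constant $\rho_1\le1$ such that $|h_x-h_{01}|\le1/2$ for $|s|,|x|\le\rho_1$. For small $\kappa_0$, there is a constant $\rho\le\rho_1$ such that $|h(s,0)|\le\rho_1/2$ for $|s|\le\rho$. For these $s$, the map $x\mapsto x-h(s,x)/h_{01}$ is a contraction of the disc $|x|\le\rho_1$. Its fixed point $\chi(s)$ is continuous in $s$ and satisfies
$$h(s,\chi(s))=0,\qquad h(s,0)=-h_{01}\chi(s)(1+e(s)),\qquad|e(s)|\le1/2.$$
By stability, $\chi(s)$ is never real when $s$ is purely imaginary. Consequently, $\arg h(s,0)$ increases by less than $\pi+\pi/3$ as $s$ runs from $-\mathrm i\rho$ to $\mathrm i\rho$.

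Each root of $h(\cdot,0)$ lies in the open left half plane, and contributes to this increase the positive angle under which it sees the segment. A root of modulus at most $\rho/2$ contributes at least $2\arctan2>2\pi/3$. Thus there is at most one such root.

Every root $\zeta$ satisfies $|u-\zeta|\ge\max(u,|\zeta|)$. For $|s|\le1$ it follows that
$$|h(s,0)|\le|h(u,0)|\prod_\zeta\Bigl(1+\frac2{|u-\zeta|}\Bigr)\lesssim\frac{|h(u,0)|}{u}.$$
Finally, $|h(u,0)|=|h(u,0)-h(u,\mathrm iv)|\lesssim v$. Cauchy's estimate gives $\theta\lesssim v/u$.

*Step 3: the line through the two zeros.* The polynomial $g(\xi):=h(-\mathrm iu\xi,v\xi)$ vanishes at $\xi=\pm\mathrm i$. Its coefficients of degree at least two are
$$O(\theta u^2+uv+v^2)=O(v(u+v)).$$
Because $g(\pm\mathrm i)=0$, its other two coefficients obey the same bound. At the points $(-\mathrm iu\xi,v\xi)$ with $\xi\in[-1,1]$, we therefore have
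$$|h|\lesssim v(u+v),\qquad|h_s|\lesssim\theta+v,\qquad|h_s|^2+|h_x|^2\gtrsim1,$$
the last by (8). Step 2 gives $|h||h_s|\lesssim v^2$.

Now (5) yields $\varepsilon\,m(q_*+\varepsilon v\xi)\gtrsim v^{-2}$. Integrating and using (4), we obtain $Uv\gtrsim1$. This contradicts (7) for small $\kappa_0$. Hence $\Delta$ has no zero within $R:=\kappa_0\varepsilon/U$ of $q_0$. With $\kappa_0$ now fixed, $R\gtrsim U^{-(2r-1)}$, which proves (a).

*Step 4.* Factoring $\Delta$ shows that $\Delta(q)\le2^{n(n+1)/2}\Delta(q_0)$ on $\mathcal J:=[q_0-R,q_0+R]$. The polynomial $\Delta F_c$ is nonnegative on $\mathcal J$ and has bounded degree. By equivalence of norms,
$$\Delta(q_0)F_c(q_0)\lesssim\frac1R\int_{\mathcal J}\Delta F_c\,dq\lesssim\frac{\Delta(q_0)}R\int_0^\pi F_c\,d\omega .$$
Thus $\Lambda_c\lesssim1/R$, which proves (b). □

The integer $r$ entered only through (6). This observation also bounds the single-pole mechanism for any number of species.

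**Proposition 1.** *Let the system (2) be stable with $\|A\|\le L$. Suppose that, for each $q\in[0,4]$, at least $n-1$ eigenvalues of $K-qD$ have real part at most $-\gamma_0<0$. Then $\Lambda_c\le C(1+V)$, where $C$ depends only on $D$, $\omega_0$, $L$ and $\gamma_0$.*

**Proof.** Let constants depend also on $L$ and $\gamma_0$. At any center, $a_k\lesssim(1+|\nu|)^{n-1}$ for $k\ge1$. Write $f(s,0)=(s-\zeta)\tilde f(s)$, where $\tilde f$ collects the $n-1$ well-damped roots. Then $|\tilde f(0)|\gtrsim(1+|\nu|)^{n-1}$ and $|\tilde f'(0)/\tilde f(0)|\le n/\gamma_0$. Differentiating the product gives $|\tilde f(0)|\le a_1+na_0/\gamma_0$. Hence (6) holds with $r$ replaced by $1$, and the rest of the proof applies unchanged. □

**Remark 1.** If $r=0$, then $D=dI$ and $s_k(q)=s_k(0)-dq$. All zeros of $\Delta$ have negative real part, so Step 4 with $R=\delta$ gives $\Lambda_c\lesssim1$, however large $V$ is. □

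## IV. Synthesis of networks with optimal coherence

**Theorem 2.** *Let $D$ be any positive diagonal matrix with $r\ge1$, let $\omega_0\in(0,\pi)$, and let $0<\eta<1$. There exist a coordinate vector $c$ and a number $C_\eta$, depending only on these data, with the following property. For every $V\ge C_\eta$, some mass-action network with diffusion matrix $D$ and noise power $V$ satisfies:*

*(a) $K-qD$ is Hurwitz for all $q\ge0$.*

*(b) $\Lambda_c\ge V^{2r-1}/C_\eta$.*

*(c) $|\varrho_c(k)-\cos(\omega_0k)|\le\eta$ whenever $|k|\le V^{2r-1}/C_\eta$.*

*Each reaction has at most two reactant molecules, all equilibrium concentrations equal one, and the rate constants are bounded independently of $V$.*

By (c), the long-lived oscillation accounts for nearly all the variance of the observed species.

We arrange $r$ slow modes in a chain whose coupling is supplied by diffusion and vanishes at $q=q_0$. Away from $q_0$, the coupling passes damping along the chain, as in the Shizuta–Kawashima mechanism [12]. With geometrically graded dampings, the narrowing factors of the links multiply, while their costs in noise power only add.

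### A. A normal form of the diffusion matrix

Call a real matrix a *chain* if it is skew-symmetric and tridiagonal with nonzero superdiagonal entries. The $1\times1$ zero matrix is included. By the three-term recurrence, every eigenvector of a chain has a nonzero last entry.

We use two standard facts.

**(F1)** Let $J$ be skew-symmetric and let $\Pi$ be an orthogonal projection whose kernel contains no complex eigenvector of $J$. Then $\pm J-\Pi$ are Hurwitz. Indeed, a unit eigenvector $w$ has an eigenvalue of real part $-|\Pi w|^2$, and $\Pi w=0$ is excluded.

**(F2)** Every real monic polynomial of degree $l$ with all roots in the open right half plane is the characteristic polynomial of $J+ae_le_l^T$, where $J$ is a chain and $a$ is the sum of the roots. This is the Schwarz form [13], after a sign change and a diagonal scaling.

From now on, $\Pi$ projects onto the last $n-r$ coordinates. Divide the species into $n-r$ nonempty groups, each with pairwise distinct diffusion rates. This is possible by (1).

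Apply (F2) to the rates of each group. As they are distinct, the resulting block is similar to the corresponding part of $D$. Move the last coordinate of every block to the end. Then $D$ is similar to $J_0+E$, where $J_0$ is skew-symmetric with no eigenvector in $\ker\Pi$, and $E$ is diagonal with $0\preceq E\preceq(\mathrm{Tr}\,D)\Pi$.

The next lemma joins the separate chains into one.

**Lemma 3.** *For every $\sigma>0$, there are a real matrix $M$ similar to $D$ and an orthogonal matrix $Q=\mathrm{diag}(Q_r,I_{n-r})$ such that the leading $r\times r$ block of $M$ is a chain and*
$$\|M-J-E\|\le\sigma,\qquad J:=Q^TJ_0Q.$$

**Proof.** Put $M_0:=J_0+E$. Consider the map sending a real matrix $Z$ to the leading $r\times r$ block of $e^{-Z}M_0e^{Z}$. We claim that its derivative at $Z=0$ is surjective.

Otherwise, some nonzero $Y$ supported on that block satisfies $\mathrm{Tr}(Y(M_0Z-ZM_0))=0$ for all $Z$. Then $Y$ commutes with $M_0$, so its range is an $M_0$-invariant subspace of $\ker\Pi$. Since $E$ vanishes there, this produces an eigenvector of $J_0$ in $\ker\Pi$, a contradiction.

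The leading block of $M_0$ is skew-symmetric, and skew-symmetric matrices with simple eigenvalues are dense among skew-symmetric matrices. By the implicit function theorem, an arbitrarily small $Z$ makes the leading block skew-symmetric with simple eigenvalues. This block has a real cyclic vector. Orthonormalizing its Krylov basis gives an orthogonal $Q_r$ that transforms the block into a chain. Take $M:=Q^Te^{-Z}M_0e^ZQ$, noting that $Q^TEQ=E$. □

### B. Stability and power spectrum of the graded chain

Let $\Gamma:=\mathrm{diag}(g_1,\dots,g_n)$, where
$$0<g_1\le\dots\le g_r\le g_{r+1}=\dots=g_n:=2q_0\,\mathrm{Tr}\,D.$$
Consider
$$\dot z=-(\Gamma+xM)z,\qquad x:=q-q_0.\tag{9}$$
For functions of time, $\|\cdot\|$ denotes the $L^2$ norm.

**Lemma 4.** *Let $\sigma$ be a sufficiently small constant, and fix $M$ as in Lemma 3. For every $\Gamma$ as above, (9) is asymptotically stable for all $q\ge0$. If $q\in[0,4]$ and $|z(0)|\le1$, then*
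$$\sum_kg_k\|z_k\|^2\le3,\tag{10}$$
$$\|z\|^2\lesssim\frac1{g_j}+\frac{g_j}{x^2}\qquad(x\ne0,\ 1\le j\le r+1).\tag{11}$$

**Proof.** If $H$ is Hurwitz and $\dot\zeta=|x|H\zeta+w$, variation of constants gives
$$x^2\|\zeta\|^2\le C_H\bigl(|x|\,|\zeta(0)|^2+\|w\|^2\bigr)\tag{12}$$
on every time interval $[0,t_1]$. The number $C_H$ can be taken locally uniform in $H$ and invariant under orthogonal similarity.

Since $J+E$ has positive eigenvalues, there is a constant $\bar x\ge4$ such that (9) is stable for $x\ge\bar x$ and all small $\sigma$. For $x=0$, stability and (10) are immediate.

Let $x\in[-q_0,\bar x]\setminus\{0\}$. We first work on $[0,t_1]$ and put $\mathcal E:=\sum_kg_k\|z_k\|^2$. Rewrite (9) as
$$\dot z=|x|\bigl(-\mathrm{sgn}(x)(M-E)-\Pi\bigr)z+(|x|\Pi-xE-\Gamma)z .$$
By (F1), the first matrix is Hurwitz for small $\sigma$. The last term has squared norm $O(\mathcal E)$. Hence (12) gives
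$$x^2\|z\|^2\lesssim1+\mathcal E,\tag{13}$$
uniformly in small $\sigma$.

Next, $\Gamma+xE\succeq\Gamma/2$. The leading block of $M-J-E$ is skew-symmetric, so
$$|z^T(M-J-E)z|\le2\sigma|z||\Pi z|.$$
Integrating the derivative of $|z|^2$ and using (13), we get
$$\mathcal E\le1+4\sigma|x|\,\|z\|\,\|\Pi z\|\le1+O(\sigma)(1+\mathcal E).$$
For small $\sigma$ this implies $\mathcal E\le3$. Letting $t_1\to\infty$ proves (10), and (13) proves (11) for $j=r+1$. All solutions are square integrable, which proves stability.

Finally, let $j\le r$. Let $\zeta$ consist of the first $j$ coordinates of $z$, and let $M_j$ be the leading $j\times j$ block of $M$. This block is a chain, so $H:=-\mathrm{sgn}(x)M_j-e_je_j^T$ is Hurwitz by (F1). We have $\dot\zeta=|x|H\zeta+w$, where, by (10),
$$\|w\|^2\lesssim x^2\sum_{k\ge j}\|z_k\|^2+\sum_{k\le j}g_k^2\|z_k\|^2\lesssim\frac{x^2}{g_j}+g_j .$$
Since $1/|x|\le1/g_j+g_j/x^2$, (12) gives the bound (11) for $\zeta$. The other coordinates contribute at most $3/g_j$. □

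**Proof of Theorem 2.** *The network.* Write $M=TDT^{-1}$ with $T$ real. For parameters $\beta,\tau\ge1$, define
$$K^T:=q_0D-T^{-1}\Gamma T,\qquad g_j:=\frac{g_{j+1}}{\tau^2}\ \ (2\le j\le r),\qquad g_1:=\frac{g_2}{(\beta\tau)^2}.\tag{14}$$
For each nonzero entry $K_{kl}$, include the two reactions in Table II, each with macroscopic rate constant $|K_{kl}|$.

**Table II. Reactions realizing $K$**

| Sign | Reactions |
|---|---|
| $K_{kl}>0$ | $\mathcal M_k+\mathcal M_l\to2\mathcal M_k+\mathcal M_l$ and $\mathcal M_k\to\emptyset$ |
| $K_{kl}<0$ | $\mathcal M_k+\mathcal M_l\to\mathcal M_l$ and $\mathcal M_k\to2\mathcal M_k$ |

The rate equations are $\dot u_k=u_k\sum_lK_{kl}(u_l-1)$. At the equilibrium $(1,\dots,1)$, the Jacobian is $K$, and
$$W=I,\qquad B=2\,\mathrm{diag}\Bigl(\sum_l|K_{kl}|\Bigr).$$
Both $K$ and $B$ are bounded independently of $\beta$ and $\tau$.

Since $T(K-qD)^TT^{-1}=-(\Gamma+xM)$, Lemma 4 proves (a). Let $z$ solve (9) with $z(0)=Tc$. The integral formula for the solution of (2) gives $F_c\lesssim\|z\|^2$ on $[0,4]$, and $F_c\asymp\|z\|^2$ for $|x|\le\delta$.

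*Upper estimates.* Put $x_j:=\sqrt{g_jg_{j+1}}$ for $1\le j\le r$. Take $\tau$ large enough that $\beta x_1=g_2/\tau\le\delta$. For any coordinate vector $c$, we use the following bounds.

- On $|x|\le x_1$, use $F_c\lesssim1/g_1$, which follows from (10).
- On $x_{j-1}\le|x|\le x_j$ with $2\le j\le r$, use (11) with index $j$.
- On $|x|\ge x_r$, use (11) with index $r+1$.

We have $d\omega\asymp dx$ for $|x|\le\delta$, and $F_c\lesssim1$ elsewhere. Moreover, $x_j/g_j=g_{j+1}/x_j$ equals $\beta\tau$ for $j=1$ and $\tau$ for $j\ge2$. Integration gives
$$\int_0^\pi F_c\,d\omega\lesssim\beta\tau,\qquad\int_{|x|\ge\beta x_1}F_c\,d\omega\lesssim\tau.\tag{15}$$

*Lower estimate.* Choose $c=e_i$ with $T_{1i}\ne0$, and let $|x|\le x_1$. Since $M_{11}=0$, the first row of (9) gives
$$\tfrac12z_1(0)^2=g_1\|z_1\|^2+x\sum_{k\ge2}M_{1k}\int_0^\infty z_1z_k\,dt .$$
By (10), $\|z_k\|\lesssim g_2^{-1/2}$ for $k\ge2$. Hence $1\lesssim g_1\|z_1\|^2+\sqrt{g_1}\,\|z_1\|$, and so $F_c\gtrsim1/g_1$ on $|x|\le x_1$. Together with (15) and (3), this shows
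$$V\asymp\int_0^\pi F_c\,d\omega\asymp\beta\tau,\qquad\Lambda_c\asymp\frac1{g_1\beta\tau}\asymp\beta\tau^{2r-1}.\tag{16}$$

*Correlation.* Split the integral defining $\varrho_c(k)$ at $|x|=\beta x_1\asymp\tau^{-(2r-1)}$. By (15) and (16),
$$|\varrho_c(k)-\cos(\omega_0k)|\lesssim\beta^{-1}+|k|\,\tau^{-(2r-1)}.$$
Fix $\beta$ so that the first term contributes at most $\eta/2$. Then (b) and (c) follow for a suitable $C_\eta$. Since $V$ is continuous in $\tau$ and tends to infinity, it takes every sufficiently large value. □

## V. Illustrative example

Let $D=\mathrm{diag}(1,2,3)$ and $\omega_0=\pi/3$, so that $q_0=1$ and $r=2$. There is only one group of species, and the perturbation in Lemma 3 is unnecessary. We may take
$$M=\begin{bmatrix}0&1&0\\-1&0&\sqrt{10}\\0&-\sqrt{10}&6\end{bmatrix},\qquad T=\mathrm{diag}\Bigl(1,1,\tfrac1{\sqrt{10}}\Bigr)\begin{bmatrix}1&1&1\\1&2&3\\2&5&10\end{bmatrix}.$$
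With $\beta=1$, (14) gives $(g_1,g_2,g_3)=12(\tau^{-4},\tau^{-2},1)$ and
$$p(s,1+x)=(s+12+6x)\bigl[(s+g_1)(s+g_2)+x^2\bigr]+10x^2(s+g_1).$$
The first row of $T$ has no zero entry. By (16), each of the three species forms a pattern of period six voxels with coherence length of order $\tau^3$, while $V\asymp\tau$.

The root locus explains the gain. For $|x|\ll g_2$, the rightmost pole is approximately $-g_1-x^2/g_2$. Its large curvature makes the spectral peak narrow. Near $|x|=g_2/2$, it meets the second slow pole, and the two leave the real axis. Correspondingly, the factor $p(0,q)$ of $\Delta$ has zeros at $q\approx1\pm12\,\mathrm i\,\tau^{-3}$.

If $D$ is replaced by $\mathrm{diag}(1,1,3)$, the number of species and the ratio of the extreme rates are unchanged. However, $r=1$, and no stable kinetics can exceed the order $V$. Table III lists further cases.

**Table III. Optimal coherence length as $V\to\infty$**

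| Diffusion rates | Order |
|---|---|
| All equal | Bounded |
| All equal except one | $V$ |
| Two classes of $n/2$ species each | $V^{n-1}$ |
| All distinct ($n\ge2$) | $V^{2n-3}$ |

## VI. Conclusion

For positive diffusion rates that are not all equal, and a fixed spatial frequency in $(0,\pi)$, we have shown that the optimal coherence length in the stable LNA model of [4] is of order $V^{2r-1}$. The upper bound covers arbitrary kinetics and every linear combination of species. It is attained by mass-action networks with at most bimolecular reactions.

The optimal networks are finely tuned near a degenerate instability, and the constants have not been optimized. All statements concern the LNA. The voxel volume needed for the master equation to reproduce these correlations is left open.
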